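\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\defn}{\stackrel{\triangle}{=}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Eq}[1]{\mathbb{E}_{\boldsymbol{q}}\left[#1\right]}
\newcommand{\Var}[1]{\mathrm{Var}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\qbar}{\overline{q}}
\newcommand{\abar}{\overline{a}}
\newcommand{\sbar}{\overline{s}}
\newcommand{\ubar}{\overline{u}}
\newcommand{\vqbar}{\overline{\vq}}
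\newcommand{\amax}{A_{\max}}
\newcommand{\smax}{S_{\max}}
\allowdisplaybreaks

\title{Join the Shortest Queue in Discrete Time:\\
A Short Proof of the Many-Server Heavy-Traffic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ parallel queues in discrete time, where the arrivals of each time slot all join one shortest queue. Potential services are bounded, the arrivals per slot are at most a constant times $N$ and have variance proportional to $N$, and the spare capacity is $N^{1-\alpha}$. Hurtado-Lange and Maguluri proved that, for $\alpha>4$, the steady-state total queue length divided by $N^\alpha$ has an exponential limit. We give a short, self-contained proof. Its main step is an elementary drift inequality for $\sum_{i,j}e^{(q_i-q_j)/N}$, which replaces the projections, general drift lemmas and H\"older estimates of the earlier proofs. The argument works for all $\alpha>2$, and we show that the conclusion is false for $0<\alpha\leq2$. It also gives the rate $O(N^{2-\alpha}\log N)$ in Wasserstein distance.
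\end{abstract}

\section{Introduction}\label{sec:intro}

In a load balancing system, a dispatcher distributes incoming jobs among $N$ servers, each of which keeps its own queue. The benchmark routing policy is join the shortest queue (JSQ). Its stationary distribution is rarely explicit, so one looks for limit theorems. In classical heavy traffic, $N$ is fixed and the load tends to one. The queue lengths then become nearly equal, which is called state space collapse (SSC), and their scaled sum is asymptotically exponential \cite{FS,ES,HMtransform}.

In the many-server heavy-traffic regimes, $N$ tends to infinity and the load per server is $1-N^{-\alpha}$. Most of the literature treats continuous time, with Poisson arrivals that are routed one by one and exponential service times. Table~\ref{table} lists some of this work. Our subject is the discrete-time model, where about $N$ jobs arrive in each slot and are routed together. For this model, Hurtado-Lange and Maguluri \cite[Theorem 1]{HM} proved that the classical exponential limit persists when $\alpha>4$.

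\begin{table}[ht]
\centering
\caption{Some results on JSQ with load $1-N^{-\alpha}$ per server.}\label{table}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Model & Value of $\alpha$ & References\\ \hline
Continuous time & $0<\alpha<1/2$ & \cite{LY1}\\
 & $\alpha=1/2$ & \cite{EG,Braverman}\\
 & $1/2<\alpha<1$ & \cite{LY2,ZBM}\\
 & $\alpha=1$ & \cite{GW,You}\\
 & $\alpha>1$ (exponential limit) & \cite{JHM}; earlier \cite{HMjournal} for $\alpha>2$\\ \hline
Discrete time & $\alpha>4$ (exponential limit) & \cite{HM,ZSmany}\\
 & $\alpha>2$ (exponential limit) & Theorem~\ref{thm:main}\\
 & $0<\alpha\leq2$ (that limit fails) & Proposition~\ref{prop:sharp}\\ \hline
\end{tabular}
\end{table}

Two proofs are given in \cite{HM}, one by transforms and one by Stein's method. Both rest on bounds for the Euclidean distance from the queue length vector to the diagonal. These are obtained by comparing two quadratic drifts and applying a general moment bound \cite[Lemma 3]{MS}, of the type introduced by Hajek \cite{Hajek}. H\"older's inequality, with exponents tuned to $\alpha$, then turns them into an estimate on the unused service. The shortest proof we know of is due to Zhou and Shroff \cite{ZSmany}. It covers a larger class of policies, again for $\alpha>4$. It imports the same kind of SSC bounds from \cite{ZTS} and a Stein framework from \cite{ZSstein}.

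Our contribution is a proof that needs none of these ingredients. It is built on the function
\begin{equation}\label{eq:V}
V(\vq)\defn\Big(\sum_{i=1}^N e^{q_i/N}\Big)\Big(\sum_{j=1}^N e^{-q_j/N}\Big)
=\sum_{i,j}e^{(q_i-q_j)/N}
=\sum_{i,j}\cosh\Big(\frac{q_i-q_j}{N}\Big).
\end{equation}
Each of the three expressions handles one part of a time slot. The first shows that arrivals contract $V$, up to an additive term. The second shows that potential service has no first-order effect on its mean. The third shows that unused service cannot increase it. Moreover, the first factor controls the total queue length and the second controls the number of empty queues, and these are the two quantities that must be bounded jointly.

Under the assumptions of \cite{HM}, recalled in Section~\ref{sec:model}, this gives the exponential limit for every $\alpha>2$ (Theorem~\ref{thm:main}), and that range is exact (Proposition~\ref{prop:sharp}).\footnote{An early version of \cite{HM} stated the range $\alpha>2$. As observed in \cite[footnote 2]{ZSmany}, the bound on the arrivals per slot has to grow linearly in $N$, and the argument then requires $\alpha>4$. We allow this linear growth.} It also improves the Wasserstein bound of \cite[Theorem 2]{HM} from order $N^{4-\alpha}\log N$ to order $N^{2-\alpha}\log N$ (Theorem~\ref{thm:rate}).

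Exponential potentials are well established in load balancing. With $m$ the average load, Peres, Talwar and Wieder \cite{PTW} used $\sum_i e^{\theta(q_i-m)}+\sum_i e^{-\theta(q_i-m)}$ to study balls-into-bins processes. Closest to our argument, Jhunjhunwala, Hurtado-Lange and Maguluri \cite[Proposition 3]{JHM} bounded the mean of the same expression, for small $\theta$, to prove SSC in the continuous-time model. The simplification here comes from multiplying the two sums instead of adding them. The average then cancels, so we never have to follow how arrivals and idleness move it.

The passage from SSC to the limit uses known ideas. The role of the product of the total queue length and the unused service goes back to the drift method of Eryilmaz and Srikant \cite{ES}. We identify the limit by the transform method of \cite{HMtransform}, in its characteristic function version (see also the tutorial \cite{VJHM}). For the rate we use Stein's method for the exponential distribution \cite{Ross,GauntWalton}, arranged as in \cite{ZSstein,ZSmany}. We write out both computations in full.

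Section~\ref{sec:model} describes the model and states the theorem. Section~\ref{sec:ssc} establishes SSC, and Section~\ref{sec:transform} completes the proof. The rate of convergence (Section~\ref{sec:stein}) and the necessity of $\alpha>2$ (Appendix~\ref{app:sharp}) are supplements that this proof does not use.

\subsection{Notation}

Vectors are in bold, $\ve^{(i)}$ is the $i$th unit vector, $[N]\defn\{1,\dots,N\}$, and $\bZ_+$ is the set of nonnegative integers. We write $\iota$ for the imaginary unit, $\Rightarrow$ for convergence in distribution, and $\Eq{\,\cdot\,}$ for expectation given $\vq(k)=\vq$.

\section{Model}\label{sec:model}

We work with the model of \cite{HM}. At the start of slot $k\in\bZ_+$ the queue lengths are $\vq(k)\in\bZ_+^N$. The dispatcher selects a shortest queue $i^*$, with ties resolved at random, and sends all $a(k)$ new jobs to it. Server $i$ then removes up to $s_i(k)$ jobs. Thus
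\begin{equation}\label{eq:dynamics}
\vq(k+1)=\max\big\{\vq(k)+a(k)\ve^{(i^*)}-\vs(k),\,\boldsymbol{0}\big\}
=\vq(k)+a(k)\ve^{(i^*)}-\vs(k)+\vu(k),
\end{equation}
where the maximum is taken coordinatewise and the second equality defines the unused service $\vu(k)$. In particular,
\begin{equation}\label{eq:qu}
0\leq u_i(k)\leq s_i(k),\qquad\text{and}\qquad u_i(k)>0\ \text{ implies }\ q_i(k+1)=0.
\end{equation}

The sequences $\{a(k)\}$ and $\{s_i(k)\}$, $i\in[N]$, are mutually independent. Each is i.i.d.\ with values in $\bZ_+$, and
\begin{align*}
\E{a(k)}&=N(1-N^{-\alpha}), & \Var{a(k)}&=N\sigma_a^2, & a(k)&\leq N\amax,\\
\E{s_i(k)}&=1, & \Var{s_i(k)}&=\sigma_s^2, & s_i(k)&\leq\smax.
\end{align*}
The constants $\alpha>0$, $\sigma_a$, $\sigma_s$, $\amax$ and $\smax$ do not depend on $N$. We put
\[
\epsilon\defn N^{1-\alpha},\qquad \sigma^2\defn\sigma_a^2+\sigma_s^2,\qquad K\defn\max\{\amax,\smax\}\geq1.
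\]
For fixed $N$, the mean drift of $\sum_i q_i^2$ is at most a constant minus $2N^{-\alpha}\sum_i q_i$, so a stationary distribution exists by Foster's criterion. Let $\vqbar^{(N)}$ be a vector with a stationary distribution.

\begin{theorem}\label{thm:main}
In the model above, suppose that $\alpha>2$. Then $N^{-\alpha}\sum_{i=1}^N\qbar_i^{(N)}\Rightarrow\Upsilon$ as $N\to\infty$, where $\Upsilon$ is exponentially distributed with mean $(\sigma_a^2+\sigma_s^2)/2$.
\end{theorem}

From now on we drop the superscript $(N)$. Run the system for one slot from $\vqbar$, with arrivals $\abar$, potential services $\sbar_i$ and unused services $\ubar_i$. The resulting state $\vqbar^+$ has the same law as $\vqbar$. Define the totals
\[
Q\defn\sum_i\qbar_i,\qquad Q^+\defn\sum_i\qbar_i^+,\qquad U\defn\sum_i\ubar_i,\qquad X\defn\abar-\sum_i\sbar_i.
\]
Then $X$ is independent of $Q$, and
\begin{equation}\label{eq:totals}
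Q+X=Q^+-U,\qquad \E{X}=-\epsilon,\qquad \E{X^2}=N\sigma^2+\epsilon^2,\qquad |X|\leq KN,\qquad 0\leq U\leq KN.
\end{equation}
We first record what stationarity says about these totals. No moment of $Q$ is needed.

\begin{lemma}\label{lem:balance}
For every $t\in\bR$,
\begin{equation}\label{eq:balance}
\E{e^{\iota tQ}}\,\E{e^{\iota tX}-1}=\E{e^{\iota tQ^+}\big(e^{-\iota tU}-1\big)}.
\end{equation}
Moreover, $\E{U}=\epsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
By \eqref{eq:totals} and independence, $\E{e^{\iota tQ}}\E{e^{\iota tX}}=\mathbb{E}\big[e^{\iota t(Q^+-U)}\big]$. Subtracting $\E{e^{\iota tQ}}=\mathbb{E}\big[e^{\iota tQ^+}\big]$ gives \eqref{eq:balance}. Divide by $\iota t$ and let $t\to0$. Since $X$ and $U$ are bounded, bounded convergence gives $\E{X}=-\E{U}$.
\end{proof}

\section{State Space Collapse}\label{sec:ssc}

Write the function in \eqref{eq:V} as $V=FG$, where for $\vx\in\bR^N$
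\[
F(\vx)\defn\sum_{i=1}^N e^{x_i/N},\qquad G(\vx)\defn\sum_{i=1}^N e^{-x_i/N}.
\]

\begin{proposition}\label{prop:ssc}
In the model of Section~\ref{sec:model}, let $N\geq N_0\defn\max\{2^{1/\alpha},\,4K^2e^K\}$. Then
\[
\E{V(\vqbar)}\leq 8e^{2K}N^2.
\]
\end{proposition}

By Jensen's inequality, the longest and the shortest queue therefore differ by $O(N\log N)$ in mean. For $\alpha>2$ this is negligible on the scale $N^{\alpha-1}$ of a single queue.

\begin{proof}[Proof of Proposition~\ref{prop:ssc}]
Let $\delta\defn e^{-K}/4$. Condition on $\vq(k)=\vq$, write $a=a(k)$ and $\vs=\vs(k)$, and let $\vx=\vq+a\ve^{(i^*)}$ be the state after the arrivals.

\emph{Arrivals.} Since $i^*$ is a shortest queue,
\begin{equation}\label{eq:jsq}
G(\vx)\leq G(\vq)\leq Ne^{-q_{i^*}/N}.
\end{equation}
This is the only property of JSQ that we need. It gives
\begin{align*}
V(\vx)&\stackrel{(a)}{=}F(\vq)\Big(G(\vq)-\big(1-e^{-a/N}\big)e^{-q_{i^*}/N}\Big)+\big(e^{a/N}-1\big)e^{q_{i^*}/N}G(\vx)\\
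&\stackrel{(b)}{\leq}\Big(1-\frac{1-e^{-a/N}}{N}\Big)V(\vq)+Ne^K,
\end{align*}
where $(a)$ uses that only the term $i^*$ of $F$ and of $G$ changes, and $(b)$ uses \eqref{eq:jsq} in both summands, together with $a\leq KN$. Also, $1-e^{-y}\geq e^{-K}y$ on $[0,K]$, so $\E{1-e^{-a/N}}\geq e^{-K}(1-N^{-\alpha})\geq2\delta$.

\emph{Potential service.} Subtracting $\vs$ multiplies the term $e^{(x_i-x_j)/N}$ of $V(\vx)$ by $e^Y$, where $Y=(s_j-s_i)/N$. This variable is independent of $\vx$, has mean zero, and satisfies $|Y|\leq K/N\leq1$. Since $e^y\leq1+y+y^2$ on $[-1,1]$, we have $\E{e^Y}\leq1+K^2/N^2\leq1+\delta/N$. Hence $\Eq{V(\vx-\vs)}\leq(1+\delta/N)\,\Eq{V(\vx)}$.

\emph{Unused service.} Taking positive parts does not increase the distance between two numbers. By the last expression in \eqref{eq:V}, it follows that $V(\vq(k+1))\leq V(\vx-\vs)$.

The three steps together yield
\[
\Eq{V(\vq(k+1))}\leq\Big(1+\frac{\delta}{N}\Big)\Big[\Big(1-\frac{2\delta}{N}\Big)V(\vq)+Ne^K\Big]
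\leq\Big(1-\frac{\delta}{N}\Big)V(\vq)+2Ne^K.
\]
Iterating, $\E{V(\vq(k))\mid\vq(0)}\leq(1-\delta/N)^kV(\vq(0))+8e^{2K}N^2$. Take $\vq(0)=\vqbar$, so that every $\vq(k)$ has the law of $\vqbar$. Then, for all $M>0$,
\[
\E{\min\{V(\vqbar),M\}}\leq\E{\min\big\{(1-\delta/N)^kV(\vqbar)+8e^{2K}N^2,\,M\big\}}.
\]
Let $k\to\infty$ and then $M\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} using characteristic functions}\label{sec:transform}

In a single-server queue $UQ^+=0$. The next lemma is the substitute for this identity.

\begin{lemma}\label{lem:UQ}
In the model of Section~\ref{sec:model}, let $N\geq N_0$ and $C\defn8Ke^{2K}$. Then
\[
\E{UQ^+}\leq\epsilon N^2\log(CN^\alpha).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:UQ}]
By \eqref{eq:qu}, a queue with unused service contributes at most $K$ to $U$ and exactly $1$ to $G(\vqbar^+)$. So $U\leq KG(\vqbar^+)$. By convexity, $e^{Q^+/N^2}\leq F(\vqbar^+)/N$. Therefore
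\[
\exp\Big(\frac{\E{UQ^+}}{\epsilon N^2}\Big)
\stackrel{(a)}{\leq}\E{\frac{U}{\epsilon}\,e^{Q^+/N^2}}
\leq\frac{K}{\epsilon N}\,\E{V(\vqbar^+)}
\stackrel{(b)}{\leq}CN^\alpha.
\]
Here $(a)$ is Jensen's inequality for the weight $U/\epsilon$, which has mean one by Lemma~\ref{lem:balance}, and $(b)$ is Proposition~\ref{prop:ssc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a real $\theta\neq0$, set $t=\theta N^{-\alpha}$, and divide \eqref{eq:balance} by $-\iota t\epsilon$. On the left, Taylor's formula and \eqref{eq:totals} give
\[
\frac{\E{e^{\iota tX}-1}}{-\iota t\epsilon}=1-\frac{\iota\theta}{2}\big(\sigma^2+N^{1-2\alpha}\big)+r,
\qquad |r|\leq\frac{t^2\,\E{|X|^3}}{6\epsilon}\leq\theta^2K^3N^{2-\alpha}.
\]
On the right, we have
\[
\big|e^{\iota tQ^+}(e^{-\iota tU}-1)+\iota tU\big|
\leq\big|e^{-\iota tU}-1+\iota tU\big|+|t|\,U\,\big|e^{\iota tQ^+}-1\big|
\leq t^2U(U+Q^+).
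\]
Using $\E{U}=\epsilon$, $U\leq KN$ and Lemma~\ref{lem:UQ}, we obtain for $N\geq N_0$
\[
\left|\frac{\mathbb{E}\big[e^{\iota tQ^+}(e^{-\iota tU}-1)\big]}{-\iota t\epsilon}-1\right|
\leq|\theta|\Big(KN^{1-\alpha}+N^{2-\alpha}\log(CN^\alpha)\Big).
\]
All the error terms vanish as $N\to\infty$ because $\alpha>2$. Hence
\[
\lim_{N\to\infty}\E{e^{\iota\theta N^{-\alpha}Q}}=\frac{1}{1-\iota\theta\sigma^2/2}=\E{e^{\iota\theta\Upsilon}},
\]
and L\'evy's continuity theorem finishes the proof.
\end{proof}

\section{Rate of convergence using Stein's method}\label{sec:stein}

Lemma~\ref{lem:UQ} also gives a rate, once $e^{\iota tx}$ is replaced by a different test function. For integrable random variables $Y_1$ and $Y_2$, the Wasserstein distance $d_W(Y_1,Y_2)$ is the supremum of $|\E{h(Y_1)}-\E{h(Y_2)}|$ over all $1$-Lipschitz functions $h:\bR\to\bR$.

\begin{theorem}\label{thm:rate}
In the model of Section~\ref{sec:model}, let $N\geq N_0$, and let $\Upsilon$ and $C$ be as in Theorem~\ref{thm:main} and Lemma~\ref{lem:UQ}. Then $\E{Q}<\infty$ and
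\[
d_W\big(N^{-\alpha}Q,\Upsilon\big)\leq N^{2-\alpha}\log(CN^\alpha)+2KN^{1-\alpha}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $Z$ be exponential with mean one, and let $\mu\defn\E{X^2}/(2\epsilon)=N^\alpha(\sigma^2+N^{1-2\alpha})/2$. Given a bounded $1$-Lipschitz function $h$, define
\[
g(x)\defn\E{h(x+\mu Z)}-\E{h(\mu Z)},\qquad f(x)\defn\int_0^xg(y)\,dy.
\]
Then $g$ is bounded and $1$-Lipschitz, and $|g(x)|\leq|x|$. Differentiating the formula $\E{h(x+\mu Z)}=\mu^{-1}e^{x/\mu}\int_x^\infty h(y)e^{-y/\mu}\,dy$ gives the Stein equation
\begin{equation}\label{eq:stein}
g(x)-\mu g'(x)=h(x)-\E{h(\mu Z)}.
\end{equation}
In particular, $g'$ is $(2/\mu)$-Lipschitz.

Let $f_M$ be $f$ with its values truncated to $[-M,M]$. By stationarity, $\E{f_M(Q^+)-f_M(Q)}=0$. These differences are bounded uniformly in $M$, because $f$ is Lipschitz and $Q^+-Q$ is bounded. So $\E{f(Q^+)-f(Q)}=0$, and by \eqref{eq:totals}
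\begin{equation}\label{eq:fbalance}
\E{f(Q+X)-f(Q)}=\E{f(Q^+-U)-f(Q^+)}.
\end{equation}
By Taylor's formula and independence, the left side of \eqref{eq:fbalance} equals $-\epsilon\,\E{g(Q)-\mu g'(Q)}$ up to an error of at most $\E{|X|^3}/(3\mu)\leq KN\,\E{X^2}/(3\mu)=\frac23KN\epsilon$. Since $|g(x)|\leq|x|$, the right side is at most $\E{U(U+Q^+)}$ in absolute value. Thus \eqref{eq:stein} and Lemmas~\ref{lem:balance} and~\ref{lem:UQ} give
\begin{equation}\label{eq:h}
\big|\E{h(Q)}-\E{h(\mu Z)}\big|\leq N^2\log(CN^\alpha)+\tfrac53KN.
\end{equation}

Taking $h(x)=\min\{|x|,M\}$ and letting $M\to\infty$ shows that $\E{Q}<\infty$. Truncation and dominated convergence then extend \eqref{eq:h} to all $1$-Lipschitz $h$, so its right side bounds $d_W(Q,\mu Z)$. Finally, divide by $N^\alpha$ and use the triangle inequality with $d_W(N^{-\alpha}\mu Z,\sigma^2Z/2)\leq N^{1-2\alpha}/2\leq KN^{1-\alpha}/4$.
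\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

For the discrete-time JSQ model of \cite{HM}, one drift inequality for the pairwise function $V$, Jensen's inequality and a Taylor expansion prove the exponential limit for all $\alpha>2$. The threshold differs from the value $1$ of the continuous-time model because jobs are routed in batches of size about $N$, which keeps order $N^2$ jobs in the system (Appendix~\ref{app:sharp}).

We have not identified the limiting behavior for $\alpha\leq2$, nor determined whether the logarithm in Theorem~\ref{thm:rate} is needed. It would also be interesting to adapt the arrival step of Proposition~\ref{prop:ssc} to other policies, such as power-of-$d$ choices, since the other estimates do not involve the routing rule.

\appendix
\section{Necessity of the condition \texorpdfstring{$\alpha>2$}{alpha > 2}}\label{app:sharp}

\begin{proposition}\label{prop:sharp}
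In the model of Section~\ref{sec:model}, $\Prob{Q\leq N^2/(5K)}\to0$ as $N\to\infty$, for every $\alpha>0$. Consequently, if $0<\alpha\leq2$, then $N^{-\alpha}Q$ does not converge in distribution to an exponential random variable.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Start from $\vq(0)=\vqbar$ and run the system for $n=\lfloor N/(2K)\rfloor$ slots. The arrivals in these slots join at most $n$ different queues, and each of these queues serves at most $nK$ jobs in the meantime. Hence
\[
\frac{1}{N^2}\sum_{i=1}^Nq_i(n)\geq\frac{1}{N^2}\Big(\sum_{k=0}^{n-1}a(k)-Kn^2\Big).
\]
The left side has the law of $Q/N^2$. The mean of the right side tends to $\frac1{2K}-\frac1{4K}=\frac1{4K}$, and its variance $n\sigma_a^2/N^3$ tends to zero. Chebyshev's inequality gives the first claim. For $\alpha\leq2$ it follows that $\Prob{N^{-\alpha}Q\leq1/(5K)}\to0$, whereas an exponential distribution gives positive mass to $[0,1/(5K))$.
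\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Braverman}
A.~Braverman. Steady-state analysis of the join-the-shortest-queue model in the Halfin--Whitt regime. \emph{Math. Oper. Res.} 45(3), 2020.

\bibitem{ES}
A.~Eryilmaz and R.~Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems} 72:311--359, 2012.

\bibitem{EG}
P.~Eschenfeldt and D.~Gamarnik. Join the shortest queue with many servers. The heavy-traffic asymptotics. \emph{Math. Oper. Res.} 43(3):867--886, 2018.

\bibitem{FS}
G.~J. Foschini and J.~Salz. A basic dynamic routing problem and diffusion. \emph{IEEE Trans. Commun.} 26(3):320--327, 1978.

\bibitem{GauntWalton}
R.~E. Gaunt and N.~Walton. Stein's method for the single server queue in heavy traffic. \emph{Statist. Probab. Lett.} 156, 2020.

\bibitem{GW}
V.~Gupta and N.~Walton. Load balancing in the nondegenerate slowdown regime. \emph{Oper. Res.} 67(1):281--294, 2019.

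\bibitem{Hajek}
B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14(3):502--525, 1982.

\bibitem{HM}
D.~Hurtado-Lange and S.~T. Maguluri. Load balancing system under Join the Shortest Queue: Many-server-heavy-traffic asymptotics. arXiv:2004.04826, 2020.

\bibitem{HMtransform}
D.~Hurtado-Lange and S.~T. Maguluri. Transform methods for heavy-traffic analysis. \emph{Stochastic Systems} 10(4):275--309, 2020.

\bibitem{HMjournal}
D.~Hurtado-Lange and S.~T. Maguluri. A load balancing system in the many-server heavy-traffic asymptotics. \emph{Queueing Systems} 101, 2022.

\bibitem{JHM}
P.~R. Jhunjhunwala, D.~Hurtado-Lange and S.~T. Maguluri. Exponential tail bounds on queues: A confluence of non-asymptotic heavy traffic and large deviations. arXiv:2306.10187, 2023.

\bibitem{LY1}
X.~Liu and L.~Ying. A simple steady-state analysis of load balancing algorithms in the sub-Halfin--Whitt regime. arXiv:1804.02622, 2018.

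\bibitem{LY2}
X.~Liu and L.~Ying. On universal scaling of distributed queues under load balancing. arXiv:1912.11904, 2019.

\bibitem{MS}
S.~T. Maguluri and R.~Srikant. Heavy traffic queue length behavior in a switch under the MaxWeight algorithm. \emph{Stochastic Systems} 6(1):211--250, 2016.

\bibitem{PTW}
Y.~Peres, K.~Talwar and U.~Wieder. The $(1+\beta)$-choice process and weighted balls-into-bins. \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2010.

\bibitem{Ross}
N.~Ross. Fundamentals of Stein's method. \emph{Probab. Surveys} 8:210--293, 2011.

\bibitem{VJHM}
S.~M. Varma, P.~R. Jhunjhunwala, D.~Hurtado-Lange and S.~T. Maguluri. Transform method for stochastic processing and matching networks. arXiv:2607.22618, 2026.

\bibitem{You}
W.~You. Routing information and stationary limits in many-server load balancing. arXiv:2611.19766, 2026.

\bibitem{ZBM}
Z.~Zhao, S.~Banerjee and D.~Mukherjee. Many-server asymptotics for join-the-shortest queue in the super-Halfin--Whitt scaling window. arXiv:2106.00121, 2021.

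\bibitem{ZSmany}
X.~Zhou and N.~Shroff. A note on load balancing in many-server heavy-traffic regime. arXiv:2004.09574, 2020.

\bibitem{ZSstein}
X.~Zhou and N.~Shroff. A note on Stein's method for heavy-traffic analysis. arXiv:2003.06454, 2020.

\bibitem{ZTS}
X.~Zhou, J.~Tan and N.~Shroff. Flexible load balancing with multi-dimensional state-space collapse: Throughput and heavy-traffic delay optimality. \emph{Performance Evaluation} 127:176--193, 2018.

\end{thebibliography}
\end{document}
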